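# Exact uniform inference for the quantile density function: unbounded support and sharp bandwidth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** I construct confidence bands for the quantile density function that are asymptotically exact over all of $(0,1)$, even when the support is unbounded or the density vanishes at its endpoints. The bands exploit any given degree of Hölder smoothness. Their width is minimax optimal up to a logarithmic factor at every level $u$ with $nu(1-u)\ge1$. I find necessary and sufficient bandwidth conditions for exactness, both for these bands and for the pseudo-sample bands of Franguridi (2022). For bounded quantile densities I also give a finite-sample bound on the coverage error. The main tool is an anti-concentration inequality for local functions of spacings that requires no Gaussian approximation.

## 1 Introduction

The *quantile density* (QD) $q=Q'$, where $Q$ is the quantile function, determines the asymptotic variance of sample quantiles (Bahadur, 1966). It also describes the tails of a distribution (Parzen, 1979) and links bids to valuations in auctions (Andreyanov and Franguridi, 2022).

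Its standard estimator, the *kernel quantile density* (KQD), is a local average of spacings (Siddiqui, 1960; Bloch and Gastwirth, 1968; Falk, 1986). Asymptotic theory away from the endpoints can be found in Csörgő et al. (1991), Xiang (1994) and Cheng (1995). Recently, Jacobsen and Neumeyer (2026) proved pointwise asymptotic normality of a local polynomial estimator, and its ratio consistency under unbounded support. They leave simultaneous bands to future work.

The closest result is Theorem 2 of Franguridi (2022), which builds on Andreyanov and Franguridi (2022). It shows that bands around a bias-corrected KQD, with critical values simulated from uniform data, are asymptotically exact on $[0,1]$. It assumes a compact support, a continuously differentiable density bounded away from zero, and a bandwidth satisfying
$$n^{-1/2}(\log n)^2(\log\log n)^{1/2}\ll h\ll n^{-1/3}(\log n)^{-1}.\tag{1}$$
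These assumptions exclude the normal distribution and every heavy-tailed one. They also keep the width above $n^{-1/3}\log n$, however smooth $q$ is.

In this paper, I strengthen that theorem in three ways.

1. I construct bands that are exact on all of $(0,1)$ under a tail condition of the type of Csörgő and Révész (1978), for any smoothness $s>0$. They are uniformly exact over all the corresponding classes if and only if $nh(h\vee n^{-1/2})^{2s}\log n\to0$. Their width is nearly optimal both in the center and in the tails (Theorems 3 and 4).
2. For the original bands, under the original distributional assumptions, calibration by a uniform pseudo-sample is valid if and only if $nh^3\log n=O(1)$. Thus the lower bound in (1) can be dropped, and the upper bound is replaced by a sharp one (Theorem 2).
3. For bounded $q$, I bound the coverage error in finite samples, for bias corrections of any order (Theorem 1).

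The proofs replace the Bahadur–Kiefer expansion by the exponential representation of spacings (Pyke, 1965). They replace Gaussian anti-concentration (Chernozhukov et al., 2014) by an inequality based on scale equivariance. Cattaneo et al. (2025) give a different, copula-based approach to non-Gaussian maxima. Calibration by uniform spacings also appears in Dümbgen and Walther (2008), and bandwidths that depend on the quantile level appear in Prendergast and Staudte (2016).

Section 2 defines the estimators, and Section 3 compares their distributions with those under uniform data. Section 4 states the results on confidence bands, and Section 5 lists some remaining questions. The Appendix contains all proofs.

## 2 Setup and kernel quantile density estimators

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. with a quantile function $Q$ that has a continuous, positive derivative $q$ on $(0,1)$. Write $\Delta_i=X_{(i+1)}-X_{(i)}$ for $1\le i\le n-1$, and $v(u)=u(1-u)$. I consider two models. The first is equivalent to that of Franguridi (2022).

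**Assumption 1** (Bounded QD). The function $q$ extends to a positive, continuously differentiable function on $[0,1]$.

**Assumption 2** (General tails). The function $q$ belongs to the class $\mathcal Q(s,L)$, $s,L>0$, defined as follows. For each $u\in(0,1)$ there are numbers $\gamma_j(u)\in[-L,L]$ such that
$$\Big|\frac{q(u+tv(u))}{q(u)}-1-\sum_{1\le j<s}\gamma_j(u)t^j\Big|\le L|t|^s,\qquad |t|\le1/2.\tag{2}$$

By Taylor's formula, Assumption 2 holds for some $L$ whenever $\sup_u v^j|q^{(j)}|/q<\infty$ for $1\le j\le\lceil s\rceil$. For $s=1$ this is the Csörgő–Révész condition, which is weaker than Assumption 1. The normal, lognormal, exponential, logistic, Pareto and Cauchy distributions satisfy Assumption 2 for every $s$.

**Assumption 3** (Kernel function). The kernel $K$ has bounded variation, vanishes outside $[-1/2,1/2]$ and integrates to one. In addition, either (a) $K$ is nonnegative and symmetric, or (b) $\int t^jK(t)\,dt=0$ for $1\le j<s$.

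The first estimator uses a kernel of type (a) and a fixed bandwidth $h\le1$. For $u\in[0,1]$, let
$$K_u(t)=P_u(t)K(t)1\{0<u-ht<1\},$$
where $P_u$ is the polynomial of degree less than $s$ for which $\int K_u=1$ and $\int t^jK_u(t)\,dt=0$ for $1\le j<s$. This is the usual boundary kernel (see, e.g., Jones, 1993). The *bias-corrected KQD of order $s$* is
$$\hat q^{bc}(u)=\frac1h\sum_{i=1}^{n-1}K_u\Big(\frac{u-i/n}{h}\Big)\Delta_i.$$
For $s=1$ we have $P_u=1/\psi_h(u)$, where $\psi_h(u)=h^{-1}\int_0^1K((u-z)/h)\,dz\in[1/2,1]$. This is the estimator of Franguridi (2022), which I call the BC-KQD.

The second estimator uses a kernel of type (b) and shrinks the bandwidth near the endpoints. Put
$$\beta=\min\Big\{s,\frac{2s}{2s+1}\Big\},\qquad b(u)=\min\Big\{\frac{h\,v(u)^\beta}{\log(1/v(u))},\frac{v(u)}4\Big\},\qquad m(u)=nb(u).$$
Let $\bar m(u)=m(u)\vee2$, and define the window
$$J(u)=\{1\le i\le n-1:\ |i-nu|\le\bar m(u)/2\},\tag{3}$$
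which is never empty. For a positive vector $y$, let $\bar y$ be its average over $J(u)$, and set
$$\Psi_u(y)=\operatorname{median}\Big\{\frac{\bar y}2,\ \sum_iw_i(u)y_i,\ 2\bar y\Big\},\qquad w_i(u)=\frac1{\bar m(u)}K\Big(\frac{nu-i}{\bar m(u)}\Big).$$
The *tail-adapted KQD* is $\hat q^{ta}(u)=\Psi_u(n\Delta_1,\dots,n\Delta_{n-1})$. The median keeps it positive when the window contains few spacings.

Throughout, $c$, $C$ and $C_0$ are positive constants that depend only on $K$, $s$, $L$ and other quantities held fixed.

## 3 Anti-concentration and finite-sample pivotality

Let $E_0,\dots,E_n$ be independent standard exponential variables, and put $S_i=E_0+\dots+E_{i-1}$ and $S=S_{n+1}$. We may take $X_{(i)}=Q(U_{(i)})$ with $U_{(i)}=S_i/S$. By the mean value theorem,
$$n\Delta_i=\frac nS\,q(\xi_i)E_i,\qquad \xi_i\in[U_{(i)},U_{(i+1)}].\tag{4}$$

For either estimator $\hat q$, let $R_q=\hat q/q$, and let $T$ be the estimator evaluated at $(E_i)$ in place of $(n\Delta_i)$. The subscript $1$ refers to uniform data, for which $q\equiv1$ and $R_1=(n/S)T$. I compare processes on a set $I\subset[0,1]$ through
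$$d_I(R,R')=\sup_{a^-,a^+}\big|\mathbb P(a^-\le R\le a^+\text{ on }I)-\mathbb P(a^-\le R'\le a^+\text{ on }I)\big|,$$
where $a^\pm$ range over nonrandom extended-real functions on $I$.

**Proposition 1** (Comparison inequality). *Let $\bar m:[0,1]\to[2,n]$ be any function such that $\bar m/n$ is $1/2$-Lipschitz, and define $J(u)$ by (3). For each $u\in I$, let $T(u)$ be a nonnegative continuous function of $(E_i)_{i\in J(u)}$ that is homogeneous of degree one. Let $\epsilon:I\to(0,\infty)$ be nonrandom. If $e^{-\epsilon}T\le R\le e^{\epsilon}T$ on $I$ with probability at least $1-p$, then*
$$d_I(R,T)\le p+C\sup_{u\in I}\epsilon(u)\Big(\sqrt{\bar m(u)\log n}+\log n\Big),$$
*where $C$ is an absolute constant.*

The windows may be of bounded size, so $T$ need not be close to Gaussian. Write $\delta_n=\sqrt{\log n/n}$.

**Theorem 1** (Finite-sample pivotality). *Consider the bias-corrected KQD under Assumption 3(a).*

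*(a) Let $s=1$, and let $\log q$ have modulus of continuity $\omega$ on $[0,1]$. For every $h\in(0,1]$,*
$$d_{[0,1]}(R_q,R_1)\le C\big(\sqrt{nh\log n}+\log n\big)\{\omega(h+\delta_n)+\delta_n\}.$$

*(b) Let $s\ge1$ and $q\ge1/L$, and let the Hölder norm of order $s$ of $q$ on $[0,1]$ be at most $L$. If $s>1$, assume also that $nh\ge C_0\log n$. Then*
$$d_{[0,1]}(R_q,R_1)\le C\Big(\sqrt{nh^{2s+1}\log n}+\sqrt h\,\log n+n^{-1/2}\log^{3/2}n\Big).$$

## 4 Uniform confidence bands

For the bias-corrected and the tail-adapted estimator, respectively, define
$$Z_q(u)=\sqrt{nh}\,\psi_h(u)\{R_q(u)-1\},\qquad Z_q(u)=\sqrt{m(u)}\,\log R_q(u).$$
Let $W_q$ be any one of $\sup Z_q$, $\sup(-Z_q)$ and $\sup|Z_q|$. For $\alpha\in(0,1)$, let $c_n$ be the $(1-\alpha)$-quantile of $W_1$, which can be simulated from uniform pseudo-samples. Solving $W_q\le c_n$ for $q$ gives two one-sided bands and one two-sided band. The two-sided bands are
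$$\Big[\frac{\hat q^{bc}(u)}{1+c_n/(\psi_h(u)\sqrt{nh})},\ \frac{\hat q^{bc}(u)}{\{1-c_n/(\psi_h(u)\sqrt{nh})\}_+}\Big],\qquad u\in[0,1],\tag{5}$$
where a zero denominator gives $+\infty$, and
$$\Big[\hat q^{ta}(u)\,e^{-c_n/\sqrt{m(u)}},\ \hat q^{ta}(u)\,e^{c_n/\sqrt{m(u)}}\Big],\qquad u\in(0,1).\tag{6}$$
Franguridi (2022) writes (5) with the $(1-\alpha/2)$-quantile of the absolute supremum, which corresponds to level $1-\alpha/2$.

All coverage statements below apply to each of the three choices of $W_q$. Put
$$D_n(q)=\sup_t|\mathbb P(W_q\le t)-\mathbb P(W_1\le t)|.$$

The bounds of Theorem 1 apply to $D_n(q)$. When $nh\ge C_0$, they also apply to the coverage error (see the end of Appendix A). For example, a Lipschitz $q$ and $h=n^{-1/2}$ give coverage error $O(n^{-1/4}\log n)$. Part (b) also yields exact bands on $[0,1]$ whose width is $n^{-s/(2s+1)}$ up to logarithms.

The next theorem identifies all admissible bandwidths in the original setting. It also covers the second calibration of Franguridi (2022), which replaces $Z_1$ by
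$$\mathbb G_n(u)=\frac1{\sqrt{nh}}\sum_{i=1}^n\Big\{K\Big(\frac{U_i'-u}h\Big)-h\psi_h(u)\Big\},\qquad U_i'\ \text{i.i.d. uniform on }[0,1].$$

**Theorem 2** (Sharp bandwidth range for the BC-KQD). *Suppose that Assumption 3(a) holds, $s=1$ and $h\to0$.*

*(a) If $nh^3\log n=O(1)$, then $D_n(q)\to0$ for every $q$ satisfying Assumption 1. The asymptotic coverage is therefore at least $1-\alpha$, and it equals $1-\alpha$ if $nh\ge C_0$.*

*(b) If in addition $nh/\log^3n\to\infty$, the same holds with $\mathbb G_n$ in place of $Z_1$.*

*(c) If $nh^3\log n$ is unbounded, there is a fixed $q$ satisfying Assumption 1 for which $\liminf_n\mathbb P(W_q\le c_n)=0$.*

I now turn to the main result, which dispenses with Assumption 1. Define
$$\rho_n=nh\,(h\vee n^{-1/2})^{2s}\log n.$$

**Theorem 3** (Exactness under general tails). *Consider the tail-adapted KQD with any $s>0$. Suppose that Assumption 3(b) holds, $h\to0$ and $nh\ge1$.*

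*(a) If $\rho_n\to0$, then for every $L$,*
$$\sup_{q\in\mathcal Q(s,L)}D_n(q)\to0,\qquad \sup_{q\in\mathcal Q(s,L)}\big|\mathbb P(W_q\le c_n)-(1-\alpha)\big|\to0.$$

*(b) If $\rho_n\not\to0$, then*
$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \inf_{q\in\mathcal Q(s,L)}\mathbb P(W_q\le c_n)=0.$$

The band (6) involves no trimming, and it uses neither $L$ nor a tail index. For $s>1/2$, the condition $\rho_n\to0$ is equivalent to $nh^{2s+1}\log n\to0$. For $s\le1/2$, it is equivalent to $n^{1-s}h\log n\to0$. The change occurs because, for rough $q$, the displacement $\xi_i-i/n$ in (4) matters more than the smoothing bias. The same change appears in the best attainable width.

**Theorem 4** (Width).

*(a) Take $h=n^{\beta-1}(\log n)^{-2}$, so that $\rho_n\to0$. For large $n$ and all $u$ with $nv(u)\ge1$, the logarithm of the ratio of the endpoints of (6) is at most $C(\log n)^2\{nv(u)\}^{-\beta/2}$.*

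*(b) Let $\alpha<1/2$ and $nv(u)\ge1$. Suppose that an interval $[\underline q,\bar q]\subset[0,\infty]$ covers $q(u)$ with probability at least $1-\alpha$ under every distribution with $q\in\mathcal Q(s,L)$. Then, under one such distribution,*
$$\mathbb P\big(\log(\bar q/\underline q)\ge c\{nv(u)\}^{-\beta/2}\big)\ge1/2-\alpha,$$
*where $c>0$ depends only on $s$, $L$ and $\alpha$.*

## 5 Conclusion

With a bandwidth that shrinks in the tails, calibration by uniform pseudo-samples gives exact and nearly optimal bands for unbounded quantile densities. Theorems 2 and 3 determine exactly which bandwidths this calibration permits. I have not shown that the lower bound in Theorem 2(b) is necessary. The best logarithmic factor in Theorem 4 and the data-driven choice of $s$ and $h$ also remain open.

# Appendix

## A Proof of Proposition 1 and Theorem 1

**Lemma 1.** *Let $N\le n$. Let $M_1,\dots,M_N$ be extended-real measurable functions of $(E_i)_{i\in B_j}$ for disjoint index sets $B_1,\dots,B_N$. Suppose that $M_j(e^xE)=M_j(E)\pm x/\epsilon_j$ for all $x$, where $\epsilon_j>0$. Then the distribution function of $\max_jM_j$ is $4\Gamma$-Lipschitz on $\mathbb R$, where $\Gamma=\max_j\epsilon_j(\sqrt{|B_j|\log n}+\log n)$.*

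*Proof.* Let $p_j(t)=\mathbb P(M_j>t)=\mathbb P(M_j(e^{\mp\epsilon_jt}E)>0)$ and $\Sigma_j=\sum_{B_j}(E_i-1)$. Differentiating the density of $e^{\mp\epsilon_jt}E$ in $t$ gives
$$|p_j'(t)|=\epsilon_j\big|\mathbf E[\Sigma_j1\{M_j>t\}]\big|.$$
For $0<y\le1/2$, we have $\mathbf Ee^{\pm y\Sigma_j}\le e^{|B_j|y^2}$. As in the level-one inequality (cf. Talagrand, 1996), Jensen's inequality conditional on $\{M_j>t\}$ yields
$$|p_j'|\le\epsilon_jp_j\{|B_j|y+y^{-1}\log(1/p_j)\}.$$
Use $p\log(1/p)\le(p+1/n)\log n$ and take $y=\min\{1/2,\sqrt{\log n/|B_j|}\}$. This gives $|p_j'|\le2\Gamma(p_j+1/n)$. The derivative of $\prod_j(1-p_j)$ is therefore at most
$$2\Gamma\Big\{\sum_jp_j\prod_{l\ne j}(1-p_l)+\frac Nn\Big\}\le4\Gamma,$$
because the sum is the probability that exactly one $M_j$ exceeds $t$. ∎

### A.1 Proof of Proposition 1

Let $\tau(u)=\int_0^un/\bar m(z)\,dz$ and $I_j=\{u\in I:j\le\tau(u)<j+1\}$. At most $n$ of these sets are nonempty. If $i\in J(u)$, then $\bar m\ge\frac34\bar m(u)$ between $u$ and $i/n$, so $|\tau(i/n)-\tau(u)|<1$. Hence the sets $B_j=\bigcup_{u\in I_j}J(u)$ are disjoint when their indices differ by at least three. Since $|d\log\bar m/d\tau|\le1/2$, we also have $|B_j|\le C\inf_{I_j}\bar m$.

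Let $\epsilon_j=\sup_{I_j}\epsilon$, which we may assume finite. Given $a^\pm$, define
$$M_j^+=\epsilon_j^{-1}\inf\{x:e^{-x}T\le a^+\text{ on }I_j\},\qquad M_j^-=\epsilon_j^{-1}\inf\{x:e^{x}T\ge a^-\text{ on }I_j\}.$$
Let $M$ be the largest of these variables, and work on the event that $e^{-\epsilon}T\le R\le e^\epsilon T$. If $M\le-1$, both $R$ and $T$ stay between $a^-$ and $a^+$ on $I$. If $M>1$, neither does. The two probabilities in the definition of $d_I$ thus differ by at most $p+\mathbb P(-1<M\le1)$.

Split the $M_j^\pm$ into six families according to the sign and to $j$ modulo 3. If $M\in(-1,1]$, the maximum of some family lies in $(-1,1]$. Applying Lemma 1 to each family proves the claim. ∎

### A.2 Proof of Theorem 1

I first record a summation bound. Let $g$ have bounded variation and vanish outside a bounded interval. Write $g$ as a difference of monotone functions, and write each of them as the integral of the indicators of its level sets. This represents $g$ as a *signed mixture of indicators of subintervals, of total mass at most $TV(g)$*.

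Suppose that $g$ vanishes unless $|t|\le1/2$ and $0<nu-mt<n$. Applying the representation to the difference between $\sum_iE_i\delta_i$ and Lebesgue measure, where $\delta_i$ here denotes a point mass, gives
$$\Big|\frac1m\sum_ig\Big(\frac{nu-i}m\Big)E_i-\int g\Big|\le\frac{TV(g)}m\Big(1+\max_G\Big|\sum_{i\in G}(E_i-1)\Big|\Big).\tag{7}$$
Here $G$ ranges over runs of consecutive indices with $|i-nu|\le m/2$.

By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, the following bounds hold with probability at least $1-C/n$, for all $i$ and all runs $G$:
$$|\xi_i-i/n|\le2\delta_n,\qquad|\log(S/n)|\le C\delta_n,\qquad\Big|\sum_G(E_i-1)\Big|\le C\big(\sqrt{|G|\log n}+\log n\big).\tag{8}$$

**Part (a).** The weights are nonnegative. By (4) and (8), $e^{-\epsilon}T\le R_q\le e^\epsilon T$ with $\epsilon=2\omega(h+\delta_n)+C\delta_n$, and the same holds for $R_1$. Apply Proposition 1 twice with $\bar m=nh\vee2$.

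**Part (b).** The case $s=1$ follows from (a). Now let $s\ge1$ and $nh\ge C_0\log n$. The set $\{t:0<u-ht<1\}$ contains $(0,1/2)$ or $(-1/2,0)$. The moment matrices that determine $P_u$ are therefore uniformly positive definite, and $TV(K_u)\le C$.

Work on the event (8). By (7), $T=1+O(\sqrt{\log n/(nh)})$, so $1/2\le T\le2$ if $C_0$ is large. The corresponding sum with $|K_u|$ in place of $K_u$ is bounded. Since $q$ is Lipschitz, replacing $\xi_i$ by $i/n$ and $n/S$ by 1 changes $R_q$ by $O(\delta_n)$.

Apply (7) to $g(t)=K_u(t)\{q(u-ht)/q(u)-1\}$, whose variation is $O(h)$. Uniformly on $[0,1]$, we obtain
$$R_q=T+r+O(\delta_n),\qquad R_1=T+O(\delta_n),\qquad r(u)=\int K_u(t)\Big\{\frac{q(u-ht)}{q(u)}-1\Big\}dt.\tag{9}$$
The moment conditions give $|r|\le Ch^s$. We may assume that $h^s+\delta_n$ is small, since the claimed bound is otherwise trivial. Proposition 1, applied to $T\vee0$ with $\epsilon=C(h^s+\delta_n)$, completes the proof. ∎

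**Atoms of $W_1$.** The vector of uniform spacings has a Lebesgue density. On the cone where $\inf_uR_1>0$, each of $\sup(\pm Z_1)$ is strictly monotone along rays, so its level sets in that cone are null. Hence every atom of $W_1$ has mass at most $\mathbb P(\inf R_1\le0)$.

If $s=1$ and $nh\ge C_0$, the weights are nonnegative and sum to at least $1/2$, so this probability is zero. If $s>1$ and $nh\ge C_0\log n$, it is at most $C/n$. In both cases the coverage error is at most $D_n(q)+C/n$.

## B Proof of Theorem 2(a) and (b)

**Part (a).** Along subsequences with $h\le n^{-2/5}$, use Theorem 1(b). We may therefore assume that $h>n^{-2/5}$, so that $\delta_n=o(h)$.

On $I=[h,1-h]$, symmetry of $K$ and uniform continuity of $q'$ give $r=o(h)$ uniformly. By (9) and Proposition 1,
$$d_I(R_q,R_1)=o\big(h\sqrt{nh\log n}\big)+O(1/n)\to0.$$

It remains to show that the boundary strips are negligible. By (9), $\sup_{[0,1]}|Z_q-Z_1|=O_P(\sqrt{nh^3})=o_P(1)$. Each strip involves at most $2nh$ consecutive $E_i$, so (7) and Kolmogorov's inequality give
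$$\sup_{u\notin I}|Z_1(u)|=O_P(1).\tag{10}$$
At any finite set of interior points, the values of $Z_1$ converge to independent nondegenerate normal variables with a common law. Hence $\sup_I(\pm Z_1)\to\infty$ in probability. With probability tending to one, $W_q$ and $W_1$ thus equal the corresponding suprema over $I$, and so $D_n(q)\to0$. The statement on coverage follows from the last paragraph of Appendix A.

**Part (b).** The uniform empirical process can be approximated by a Brownian bridge with uniform error $O_P(n^{-1/2}\log n)$ (Komlós et al., 1975). So can the uniform quantile process (Csörgő and Révész, 1978). Glue the two couplings along a common bridge.

The measure with mass $U_{(i+1)}-U_{(i)}$ at $i/n$ and the empirical measure of the $U_i'$ then differ by $O_P(\log n/n)$, uniformly over intervals. The mixture representation of $K$ gives $\sup|Z_1-\mathbb G_n|=O_P(\log n/\sqrt{nh})$.

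Consequently $R'=1+\mathbb G_n/(\psi_h\sqrt{nh})$ satisfies $\sup|\log(R'/T)|=O_P(\log n/(nh)+\delta_n)$. This rate multiplied by $\sqrt{nh\log n}$ tends to zero. Proposition 1 and part (a) give the claim. ∎

## C Proof of Theorem 3(a) and Theorem 4(a)

Write $\sigma=s\wedge1$ and $\mu=n^{1-\beta}h$. Suppressing the argument $u$, put
$$k=nv,\qquad\lambda=\log(1/v),\qquad\ell=\log(e+k),\qquad\theta=\bar m/k.$$
Then $m=\min\{\mu k^\beta/\lambda,\,k/4\}$. Also $|b'|\le2b/v\le1/2$ almost everywhere, so Proposition 1 applies to $T(u)=\Psi_u(E)$.

Considering separately $h\le n^{-1/2}$ and $h>n^{-1/2}$ shows that $\rho_n\to0$ is equivalent to
$$\mu^{2s+1}\log n\to0\quad\text{if }s>1/2,\qquad\qquad\mu\log n\to0\quad\text{if }s\le1/2.\tag{11}$$

### C.1 Two lemmas

**Lemma 2.** *There are random variables $\Xi=\Xi_n\ge1$, bounded in probability and not depending on $q$, such that for all $1\le i\le n-1$ and all runs $G$,*
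$$\Big|\sum_G(E_i-1)\Big|\le\Xi\big(\sqrt{|G|\ell_G}+\ell_G\big),\qquad|\log E_i|\le\Xi\,\ell(i/n),$$
$$|\operatorname{logit}\xi_i-\operatorname{logit}(i/n)|\le\Xi\sqrt{\lambda(i/n)/k(i/n)},\qquad|\log(S/n)|\le\Xi/\sqrt n,$$
*where $\ell_G=\max_{i\in G}\ell(i/n)$.*

*Proof.* There are at most $Ce^{2j}$ runs with $\ell_G\in[j,j+1)$. By Bernstein's inequality, each violates the first bound, with $x\ge1$ in place of $\Xi$, with probability at most $2e^{-cxj}$. The sum of these probabilities over all runs tends to zero as $x\to\infty$, uniformly in $n$. The second bound follows in the same way from $\mathbb P(|\log E_i|>t)\le2e^{-t}$. The fourth follows from the central limit theorem.

For the third bound, Doob's $L^4$ inequality gives
$$\mathbb P\Big(\max_{i\le n2^{-j}}|S_i-i|>x\sqrt{(j+1)n2^{-j}}\Big)\le Cx^{-4}(j+1)^{-2}.$$
Sum over $j\ge0$, and use the fact that $\inf_iS_i/i>0$ almost surely for an infinite exponential sequence. This yields $|\log(S_i/i)|\le O_P(1)\sqrt{\log(2n/i)/i}$ uniformly in $i\le n$. The same holds for the sum $S_i'$ of the last $i$ variables. Since $\operatorname{logit}U_{(i)}=\log(S_i/S'_{n+1-i})$ and $k(i/n)\le i\wedge(n-i)$, the bound holds for $U_{(i)}$ and $U_{(i+1)}$, and hence for $\xi_i$. ∎

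**Lemma 3.** *Let $n$ be large, $h$ arbitrary and $q\in\mathcal Q(s,L)$. Put $\nu=\Xi(\sqrt{\ell/\bar m}+\ell/\bar m)$. There is $c_0>0$ such that the following hold for every $u\in(0,1)$.*

*(i) If $k\ge8$ and $\nu\le c_0$, then $T=\sum_iw_iE_i=1+O(\nu)$. In all cases, $|\log T|\le C\Xi^2\ell^{3/2}/\sqrt{\bar m}$.*

*(ii) If $k\ge8$, then $|\log(R_q/T)|\le C\Xi\epsilon$, where*
$$\epsilon=\theta^s+\sqrt{\theta\ell/k}+(\lambda/k)^{\sigma/2}+(\lambda/k)^{1/2}.$$

*(iii) If $k<8$, then $|\log(R_q/T)|\le C\Xi(\sqrt\lambda+|\log k|)$.*

*Proof.* I begin with two deterministic facts. First, $|w_i|\le C/|J(u)|$, so $|\Psi_u(y)-\Psi_u(y')|$ is at most $C$ times the average of $|y_i-y_i'|$ over $J(u)$. Also $\Psi_u(y)\ge\bar y/2$. Integrating along the path $(y_i^{1-t}(y_i')^t)_i$, $0\le t\le1$, gives
$$|\log\Psi_u(y)-\log\Psi_u(y')|\le C\max_{i\in J(u)}|\log(y_i/y_i')|.\tag{12}$$

Second, let $x=|\operatorname{logit}z-\operatorname{logit}z'|$. If $x\le1/3$, then $|z-z'|\le e^{1/3}x\min\{v(z),v(z')\}$, so (2) can be applied at both points. For larger $x$, chain steps of size at most $1/3$. This gives
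$$|\log q(z)-\log q(z')|\le C(x^\sigma+x).\tag{13}$$

Suppose that $k\ge8$. Then $\theta\le1/4$, the interval $nu\pm\bar m/2$ lies inside $(0,n)$, and $k,\lambda,\ell$ vary by bounded factors over the window. By (7) and Lemma 2,
$$\sum_iw_iE_i\Big(\frac{nu-i}{\bar m}\Big)^j=1\{j=0\}+O(\nu)\quad(0\le j<s),\qquad\bar E=1+O(\nu).\tag{14}$$
This proves the first claim of (i). In the remaining cases, $|\log T|\le\log2+\max_{J(u)}|\log E_i|\le C\Xi\ell$. The second claim follows because $\bar m=2$ when $k<8$, and because
$$\nu\wedge1\le2\Xi\sqrt{\ell/\bar m}.\tag{15}$$

For (ii), put $y_i=E_iq(i/n)/q(u)$. By (4), (12), (13) and Lemma 2,
$$|\log R_q(u)-\log\Psi_u(y)|\le C\Xi\{(\lambda/k)^{\sigma/2}+(\lambda/k)^{1/2}\}.$$
By (12) and (13), $|\log\Psi_u(y)-\log T|\le C\theta^\sigma$. This suffices if $s\le1$. For $s>1$, it suffices if $\theta>c_0$, and by (15) also if $\nu>c_0$.

It remains to treat $s>1$ with $\theta,\nu\le c_0$. For small $c_0$, the kernel sums and the averages of both $y$ and $E$ then lie in $[3/4,5/4]$. Both medians therefore equal the kernel sums. Expanding $q(i/n)/q(u)$ by (2) and using (14) gives $|\Psi_u(y)-T|\le C(\theta^s+\theta\nu)$. Together with (15), this proves (ii).

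For (iii), every $i\in J(u)$ satisfies $1/2\le k(i/n)\le9$, $\lambda(i/n)\le C\lambda(u)$ and $|\operatorname{logit}(i/n)-\operatorname{logit}u|\le C+|\log k(u)|$. Apply (12), (13) and Lemma 2. ∎

### C.2 Proof of Theorem 3(a)

Let $I=\{u:k(u)\ge\log^An\}$, with $A=A(s)$ large. By (11), $\mu\to0$. All bounds below are uniform over $\mathcal Q(s,L)$, which contains $q\equiv1$.

**Comparison on $I$.** On $I$ we have $\theta\le2k^{\beta-1}$, so $\epsilon\le Ck^{-c}\sqrt{\log n}$. Hence $\sup_I\epsilon\log n\to0$ for large $A$. This also controls $\epsilon\sqrt{\bar m\log n}$ at points where $\bar m=2$. At the other points $\bar m=m$, and $\beta(2s+1)\le2s$ gives
$$m\epsilon^2\log n\le C\big(\mu^{2s+1}+\theta^2\ell+\mu k^{\beta-\sigma}\big)\log n.$$
The first term vanishes by (11), and the second vanishes for large $A$. The third vanishes by (11) if $s\le1/2$. If $s>1/2$, it vanishes for large $A$ because $\beta<\sigma$.

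Apply Proposition 1 on the event $\{\Xi\le x\}$. Letting $n\to\infty$ and then $x\to\infty$ gives
$$d_I(R_q,R_1)\to0.\tag{16}$$

**Upper bound outside $I$.** Since $m\le\mu k^\beta/\lambda$, we have $m\epsilon^2\le C\mu$ for $k\ge8$, and $m(\lambda+\log^2k)\le C\mu$ for $k<8$. Lemma 3 therefore yields
$$\sup_{0<u<1}|Z_q-\sqrt m\log T|\le C\Xi\sqrt\mu=o_P(1).\tag{17}$$
Outside $I$, we have $\ell\le C\log\log n$ and $m/\bar m\le\min\{1,\,nh(\log^An/n)^\beta\}$. Put $t_n=\min\{\sqrt{nh},\sqrt{\log n}\}\ge1$. By Lemma 3(i) and (17),
$$\sup_{u\notin I}|Z_q(u)|=o_P(t_n).\tag{18}$$

**Lower bound on $I$.** Fix $u\in[1/4,3/4]$, where $m\asymp\bar m\asymp nh$. There is a constant $C_1$ with
$$\mathbb P\big(|\log T(u)|\le C_1/\sqrt{\bar m}\big)\ge1/2.$$
For large $\bar m$ this follows from Chebyshev's inequality. For bounded $\bar m$ it follows from $|\log T|\le\log2+\max_{J(u)}|\log E_i|$.

Let $x=\pm(C_1+c_1t_n)/\sqrt{\bar m}$ with $0<c_1\le1$, so that $|x|\le C$. Let $P_x$ be the law of $(e^xE_i)_{i\in J(u)}$. By homogeneity, the event $\mathcal E=\{\pm\sqrt{\bar m}\log T(u)\ge c_1t_n\}$ has $P_x(\mathcal E)\ge1/2$. The data-processing inequality gives
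$$\tfrac12\log\frac1{P_0(\mathcal E)}-\log2\le KL(P_x\|P_0)=|J(u)|(e^x-1-x)\le C(1+c_1^2\log n).$$
For small $c_1$, it follows that $P_0(\mathcal E)\ge cn^{-(1-\beta)/2}$.

The interval $[1/4,3/4]$ contains at least $c/h\ge cn^{1-\beta}$ points with disjoint windows. By independence and (17), $\sup_I(\pm Z_q)\ge ct_n$ with probability tending to one.

**Conclusion.** By the last bound and (18), $W_q$ and $W_1$ equal the corresponding suprema over $I$ with probability tending to one. Hence (16) gives $\sup_qD_n(q)\to0$.

Multiplying the spacings by $e^x$ adds $x\sqrt{m(u)}$ to $Z_1(u)$, and $\inf_Im>0$. The suprema over $I$ are thus atomless, by the ray argument of Appendix A. Therefore $\mathbb P(W_1\le c_n)\to1-\alpha$, which proves the statement on coverage. ∎

### C.3 Proof of Theorem 4(a)

Here $\mu=(\log n)^{-2}$, so $m\ge\log^2n$ on $I$ for large $A$. The first claim of Lemma 3(i), together with (17) and (18), gives $\sup|Z_1|=O_P(\sqrt{\log n})$. Hence $c_n=O(\sqrt{\log n})$. For $k\ge1$, we have $m=\mu k^\beta/\lambda\ge k^\beta/\log^3n$. The logarithmic width $2c_n/\sqrt m$ is therefore at most $C(\log n)^2k^{-\beta/2}$. ∎

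## D Proof of Theorem 2(c) and Theorem 3(b)

Work along a subsequence on which $\rho_n\ge c$. For the BC-KQD, set $s=1$, $\beta=2/3$, $b\equiv h$ and $m\equiv nh$. The case distinction behind (11) gives $\mu\ge c/\log n$, and it gives $\mu\le\log^4n$ whenever $\rho_n\le\log^5n$.

Put $H=h\vee n^{-1/2}$, $\iota=\sqrt{-1}$ and $\hat K(x)=\int K(t)e^{-\iota xt}dt$. Define
$$g_n=\begin{cases}(\log n)^{-1/2},&\rho_n\le\log^5n,\\(\log n)^{3/2},&\rho_n>\log^5n.\end{cases}$$
Then $g_n=O(\sqrt{nh}\,H^s)$, and $g_n=o(\sqrt{nh}\,H^s)$ if $\rho_n\to\infty$. In this section $c_n$ is the two-sided critical value, which is at least as large as the one-sided ones.

The next lemma shows that $Z_1$ comes close to $c_n$ on the sets where a bias will be placed.

**Lemma 4.** *Fix $\kappa>0$, $\eta\in(0,1/8)$ and an arc $\mathcal A$ of the unit circle with positive length. Let $V=\{u\in[1/2,1/2+\eta]:e^{\iota\kappa u/H}\in\mathcal A\}$. For either estimator and either sign,*
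$$\big\{c_n-\sup\nolimits_V(\pm Z_1)\big\}_+=O_P(g_n).$$

*Proof.* By (7) and (8), or by Lemma 3(i), $\sup|Z_1|=O_P(\log^{3/2}n)$. Hence $c_n=O(\log^{3/2}n)$, which settles the case $\rho_n>\log^5n$.

Now let $\rho_n\le\log^5n$, so that $\log(1/h)\asymp\log n$. For the BC-KQD, take $I=[h,1-h]$. For the tail-adapted KQD, take $I=\{k\ge\log^An\}$, with $A$ so large that $\log^4n\le m\le k/\log^3n$ on $I$. By (10) or Lemma 3(i),
$$\sup_{u\notin I}|Z_1|=O_P((\log\log n)^{3/2}).\tag{19}$$

By Komlós et al. (1975), there is a Brownian motion $\mathbb B$ with $\sup_{y\le n}|\sum_{1\le i\le y}E_i-y-\mathbb B(y)|=O_P(\log n)$. I claim that, uniformly over $z\in I$ and $u\in I\cap[z,z+b(z)]$,
$$Z_1(u)=\frac1{\sqrt{m(z)}}\int K\Big(\frac{nu-y}{m(z)}\Big)d\mathbb B(y)+O_P(1/\log n).\tag{20}$$
On $I$, $T$ equals the kernel sum with probability tending to one. By the mixture representation of $K$, the integrals involved are mixtures of increments. The errors are as follows.

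- Dropping the factor $n/S$ costs $O_P(\sqrt h)$.
- Linearizing the logarithm and passing to $\mathbb B$ each cost $O_P(\log n/\sqrt m)$.
- For the tail-adapted KQD, $|m(u)-m(z)|\le Cm^2/k$. By Lévy's modulus of continuity, replacing $m(u)$ by $m(z)$ costs $O_P(\sqrt{(1/m+m/k)\log n})$.

Each error is $O_P(1/\log n)$, which proves (20).

As a function of $x=(u-z)/b(z)$, the main term of (20) is a copy of the continuous stationary Gaussian process $Y(x)=\int K(x-y)\,d\mathbb B(y)$. Evaluating it at $c/h$ points with disjoint windows shows that $c_n\ge c\sqrt{\log n}$.

For a small fixed $\varepsilon>0$, the set $V$ contains at least $\varepsilon/h$ intervals $[z,z+\varepsilon b(z)]$ at mutual distances greater than $h$. Their Gaussian terms in (20) are independent. Since $\int_Idu/b(u)\le C/h$, the set $I$ is covered by $C/(\varepsilon h)$ intervals of the same form.

Let $p(t)=\mathbb P(\sup_{[0,\varepsilon]}Y\ge t)$. By (19), (20) and a union bound,
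$$\alpha\le\mathbb P(\sup|Z_1|\ge c_n)\le\frac C{\varepsilon h}\,p(c_n-g_n)+o(1).$$
Hence $p(c_n-g_n)\ge ch$.

The Gaussian isoperimetric inequality (Borell, 1975) states that $\Phi^{-1}(p(t-y))\ge\Phi^{-1}(p(t))+y/\|K\|_2$ for $y\ge0$. We have $-\Phi^{-1}(ch)\asymp\sqrt{\log n}$ and $\Phi'(t)/\Phi(-t)\ge t$. It follows that, for each fixed $x>0$ and all large $n$,
$$p(c_n-(1+x)g_n)\ge c\,h\,e^{cx},$$
with $c$ independent of $x$. Independence of the intervals in $V$ now gives
$$\mathbb P\big(\sup\nolimits_V(\pm Z_1)<c_n-(2+x)g_n\big)\le\exp(-c\varepsilon e^{cx})+o(1).$$
Letting $x\to\infty$ proves the lemma. ∎

### D.1 Proof of Theorem 2(c)

Choose $n_j$ along which $nh^3\log n\to\infty$, and write $h_j=h_{n_j}$. Along this sequence $H=h$ eventually, $\delta_n=o(h)$ and $g_n=o(\sqrt{nh^3})$. After thinning, we may assume that
$$h_{j+1}\le8^{-j}h_j,\qquad\delta_{n_j}\le8^{-j}h_j,\qquad g_{n_j}\le8^{-j}\sqrt{n_jh_j^3}.$$

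The function $q(u)=1+\sum_{l\ge1}4^{-l}h_l\cos(u/h_l)$ satisfies Assumption 1. Under Assumption 3(a), $\hat K$ is real, $0\le1-\hat K(x)\le2\wedge x^2$, and $\hat K(1)<1$. For $n=n_j$ and $u\in[h,1-h]$, the bias in (9) therefore satisfies
$$\begin{aligned}q(u)r(u)&=\sum_l4^{-l}h_l\{\hat K(h_j/h_l)-1\}\cos(u/h_l)\\&=-4^{-j}h_j\{1-\hat K(1)\}\cos(u/h_j)+O(8^{-j}h_j).\end{aligned}$$
On the interior set where $\mp\cos(u/h_j)\ge1/2$, expansion (9) gives
$$\pm(Z_q-Z_1)\ge c4^{-j}\sqrt{n_jh_j^3}\ge c2^jg_{n_j}$$
with probability tending to one. By Lemma 4, $\mathbb P(\sup(\pm Z_q)>c_n)\to1$ along $n_j$. ∎

### D.2 Proof of Theorem 3(b)

For large $n$, $b(1/2)=b_0h$ with $b_0=4^{-\beta}/\log4$. By the Riemann–Lebesgue lemma, we can fix $\kappa$ with $|\hat K(\kappa b_0)|\le1/2$. For $a>0$, let
$$q(u)=1+aH^s\cos(\kappa u/H).$$
For large $n$, this function belongs to $\mathcal Q(s,L)$ with $L$ depending only on $a$, $\kappa$ and $s$.

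Put $U^*=U_{(\lceil n/2\rceil)}-1/2$ and $\zeta=\hat K(\kappa b_0h/H)e^{\iota\kappa U^*/H}$. Then $1/|\zeta-1|=O_P(1)$. Indeed, if $H=h$, then $|\zeta|\le1/2$. If $H=n^{-1/2}$, then $U^*/H$ is asymptotically $N(0,1/4)$, while for small $x$ the event $|\zeta-1|<x$ confines $\kappa U^*/H$, modulo $2\pi$, to a nonrandom arc of length $O(x)$.

Let $\Omega_n(\eta)$ be the oscillation of the uniform quantile process on $[1/2-2\eta,1/2+2\eta]$. This process converges weakly to a Brownian bridge, so $\Omega_n(\eta)\to0$ in probability as $n\to\infty$ and then $\eta\to0$. For $u\in[1/2,1/2+\eta]$ and $i\in J(u)$,
$$|\xi_i-i/n-U^*|\le H\{\Omega_n(\eta)+o_P(1)\},\qquad|b(u)-b_0h|\le C\eta H.$$
Apply (7) to the real and imaginary parts of $K(t)e^{-\iota\kappa b(u)t/H}$. Uniformly in such $u$,
$$\sum_iw_iE_ie^{\iota\kappa\xi_i/H}=\zeta e^{\iota\kappa u/H}+O(\eta+\Omega_n(\eta))+o_P(1).$$
On this interval, the medians defining $R_q$ and $R_1$ equal the kernel sums with probability tending to one. Therefore
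$$Z_q-Z_1=a\sqrt m\,H^s\Big\{\operatorname{Re}\big[(\zeta-1)e^{\iota\kappa u/H}\big]+O(\eta+\Omega_n(\eta))+o_P(1)\Big\},$$
where the constant in $O(\cdot)$ does not depend on $a$.

Fix $\varepsilon>0$ and split the circle into six equal arcs. Make the following choices in order, so that for large $n$ each statement holds with probability at least $1-\varepsilon$.

1. Choose $c_1>0$ so that $|\zeta-1|\ge4c_1$.
2. Choose $\eta$ so that the $O(\cdot)$ term is at most $c_1/2$ in absolute value.
3. Using Lemma 4, choose $x$ so that $\sup_V(\pm Z_1)\ge c_n-xg_n$ for both signs and all six arcs.

None of these choices depends on $a$. For each sign, $\pm\operatorname{Re}[(\zeta-1)e^{\iota\kappa u/H}]\ge|\zeta-1|/2$ throughout one of the arcs. Since $\sqrt m\,H^s\ge cg_n$ on $[1/2,1/2+\eta]$, we obtain
$$\sup(\pm Z_q)\ge c_n+(cc_1a-x)g_n$$
with probability at least $1-3\varepsilon-o(1)$. For large $a$, the coverage is thus at most $3\varepsilon+o(1)$. ∎

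## E Proof of Theorem 4(b)

I use the two-point method (see, e.g., Tsybakov, 2009). Write $v=v(u)$ and $k=nv$. For small $\varepsilon>0$, I construct distributions $F_0,F_1$ whose quantile densities $q_0,q_1$ lie in $\mathcal Q(s,L)$ and satisfy
$$KL(F_1\|F_0)\le C\varepsilon^2/n,\qquad|\log(q_1(u)/q_0(u))|\ge c(\varepsilon)k^{-\beta/2}.$$
By Pinsker's inequality, the two sample laws are then within $1/2-\alpha$ in total variation. Under $F_0$, the interval contains both $q_0(u)$ and $q_1(u)$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$, as required.

Let $\phi$ be smooth, even and supported in $[-1/2,1/2]$, with $\phi(0)=1$ and $\int\phi=0$. In both constructions below, the quantile densities equal one outside $[u-v/2,u+v/2]$. A point $z$ whose neighborhood $z\pm v(z)/2$ meets this interval has $v(z)\le3v$. It therefore suffices to check smoothness at scale $v$.

**The case $s\ge1/2$.** Let $\vartheta=k^{-1/(2s+1)}$, and take $Q_0(0)=Q_1(0)=0$ with
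$$q_0\equiv1,\qquad q_1(z)=1+\varepsilon\vartheta^s\phi\Big(\frac{z-u}{\vartheta v}\Big).$$
By Taylor's formula, $q_1\in\mathcal Q(s,C\varepsilon)$. Both distributions have support $[0,1]$, and
$$KL(F_1\|F_0)=-\int_0^1\log q_1\le\int_0^1(q_1-1)^2=C\varepsilon^2/n.$$
Finally, $q_1(u)=1+\varepsilon k^{-\beta/2}$.

**The case $s<1/2$.** Let $\vartheta=\varepsilon k^{-1/2}$. Let $\chi$ be smooth, odd and supported in $\{1/4\le|t|\le1/2\}$, with $\int_{-1/2}^0\chi=1$. Define densities on $[0,1]$ by
$$f_0(x)=1+\varepsilon\vartheta^s\phi\Big(\frac{x-u}{\vartheta v}\Big),\qquad f_1(x)=f_0(x)+\vartheta\chi\Big(\frac{x-u}v\Big).$$
Both are at least $1/2$ and satisfy $|f_j(x)-f_j(x')|\le C\varepsilon(|x-x'|/v)^s$. Their quantile functions are 2-Lipschitz, so $q_j=1/(f_j\circ Q_j)\in\mathcal Q(s,C\varepsilon)$. Moreover,
$$KL(F_1\|F_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le C\vartheta^2v=C\varepsilon^2/n.$$
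Since $F_0(u)=u$, we have $q_0(u)=(1+\varepsilon\vartheta^s)^{-1}$. Since $F_1(u-\vartheta v)=u$ and $f_1(u-\vartheta v)=1$, we have $q_1(u)=1$. The logarithms differ by at least $c\varepsilon^{1+s}k^{-s/2}$, and $\beta=s$ in this case. ∎
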